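\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}

\title{\Large\bf The leading term of the difference between integrated empirical quantiles and integrated empirical distribution functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
Wei and Zitikis bounded the gap that appears when an integrated quantile is replaced by an integrated distribution function. For iid samples, we pass from their bound to an asymptotic equality, by finding an explicit leading term for the difference between the laws of the two integrals. The quantiles may carry a signed, discontinuous or unbounded weight, and no density is needed. We assume basic integrability, a finite and positive asymptotic variance, and a modulus condition that for one probability level follows from continuity of the quantile function there. At the rate $n^{-1/2}$ we also need a non-lattice condition. We deduce that the standardized empirical Expected Shortfall has a one-term Edgeworth expansion if and only if the excess over the Value-at-Risk is non-lattice with a finite third moment and the quantile function is differentiable at the given level. Power singularities of the quantile function give explicit non-polynomial expansions.

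\section{Introduction}

Many of the risk measures used in banking and insurance have the form
\begin{equation}\label{rho}
\rho(F)=\int_0^1 J(u)F^{-1}(u)\,\dd u,
\end{equation}
where $F$ is the cumulative distribution function (cdf) of a loss $X$ and $F^{-1}(u)=\inf\{y:F(y)\ge u\}$. The weight $J$ is often irregular:
\begin{itemize}
\item For the Expected Shortfall (ES), it has a jump.
\item For the Range-Value-at-Risk, or trimmed mean, it has two jumps of opposite signs.
\item For the proportional hazards transform, it is unbounded.
\end{itemize}

Fix $p\in(0,1)$ and put $x_p=F^{-1}(p)$. For cdf's $F$ and $G$ with finite upper first moments, \citet{WZ23} studied the gap
\[
\Gamma_p(F,G)=\int_p^1\big(F^{-1}(u)-G^{-1}(u)\big)\dd u-\int_{x_p}^\infty\big(G(y)-F(y)\big)\dd y .
\]
Their main theorem, in the form used in their applications, states that
\begin{equation}\label{wz}
0\le\Gamma_p(F,G)\le\big(G(x_p)-p\big)\big(x_p-G^{-1}(p)\big).
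\end{equation}
Let $F_n$ be the empirical cdf of independent copies $X_1,\dots,X_n$ of $X$. If $F$ is continuous and strictly increasing at $x_p$, then \eqref{wz} gives $\sqrt n\,\Gamma_p(F,F_n)\to0$ in probability, so the two normalized integrals have the same limit law.

As a statement about arbitrary $G$, bound~\eqref{wz} can hold with equality. For $G=F_n$, however, it leaves open by how much the laws of the two integrals differ. This is the question that we answer. Knowing the size of the gap is not enough for this purpose, because the gap and the linear term are dependent. Indeed, \citet[Example~4.1]{CS07} give a remainder of mean absolute size $\varepsilon$ that moves a distribution function by the order $\varepsilon^{2/3}$.

Later work has completed much of the first-order theory. \citet{GWZ25} treat general sampling designs and need only continuity of $F^{-1}$ at $p$, a condition that goes back to \citet{S73}. \citet{BK26} give necessary and sufficient conditions for weak convergence of the integrated quantile process. Second-order results have required more regularity. \citet{H82} obtains Edgeworth expansions when the weight or the cdf is smooth. The closest result to ours is the expansion for trimmed means of \citet[Corollary~1.4]{GH11}, which assumes a positive H\"older continuous density near the trimming quantiles. The same authors record that the Berry--Esseen rate holds when $F^{-1}$ is Lipschitz near the trimming levels. The general theory of symmetric statistics gives upper bounds \citep{CS07,JLWZ26} and, under conditions on the Hoeffding decomposition, expansions with polynomial terms \citep{BGZ97}.

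Our contributions, all for iid samples and a finite, positive asymptotic variance, are these:
\begin{enumerate}
\item Theorem~\ref{main} gives the leading term of the difference between the two laws, for general weights. It rests on one modulus condition, together with a non-lattice condition when the rate is $n^{-1/2}$. The leading term can be larger than $n^{-1/2}$, and it need not be of Edgeworth form.
\item Theorem~\ref{iff} gives, for one level $p$, necessary and sufficient conditions for each rate $n^{-\beta/2}$, $0<\beta\le1$, of the conversion, for the Berry--Esseen rate, and for the one-term Edgeworth expansion.
\end{enumerate}

Section~\ref{found} contains the general theorem. Section~\ref{inference} applies it to step weights, including that of the ES, and Section~\ref{distortion} to unbounded weights. Section~\ref{notes} concludes. The proofs are collected in Appendix~\ref{proofs}.

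\section{Foundational results}\label{found}

Let $J$ be right-continuous and locally of bounded variation on $(0,1)$. Write $\nu=\dd J$ for the associated signed measure and $|\nu|$ for its variation. Unless limits are shown, integrals in $y$ extend over $\{y:0<F(y)<1\}$, and we abbreviate
\[
v=F(y),\qquad \tau(v)=\sqrt{v(1-v)}.
\]
We assume throughout that
\begin{equation}\label{A1}
\int\tau(u)^2|\nu|(\dd u)<\infty,\qquad
\int_0^1|J(u)F^{-1}(u)|\,\dd u<\infty,\qquad
\int|J(v)|\tau(v)^2\dd y<\infty .
\end{equation}
The first condition holds for every monotone integrable $J$. The other two ensure that $\rho(F)$ and the linear term below exist. The weighted gap is
\begin{equation}\label{gap}
\Gamma(F,G)=\rho(F)-\rho(G)-\int J(v)\big(G(y)-F(y)\big)\dd y .
\end{equation}
For $u,v\in(0,1)$ and $z\in\R$, define
\[
k_{u,v}(z)=\begin{cases}(v+z-u)_+,&v<u,\\ (u-v-z)_+,&v\ge u.\end{cases}
\]

\begin{lemma}\label{identity}
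Let the cdf $G$ agree with $F$ wherever $F$ equals $0$ or $1$, and let the integrals in \eqref{gap} converge absolutely. Then, as an iterated integral,
\[
\Gamma(F,G)=\int\!\!\int k_{u,v}\big(G(y)-v\big)\,\nu(\dd u)\,\dd y .
\]
\end{lemma}

This identity is known. It is the remainder in the differential of an $L$-functional \citep[Chapter~8]{S80}. When $J=\ind_{[p,1)}$, we have $\Gamma=\Gamma_p$, and the identity is a form of \citet[Theorem~2.2]{WZ23} and \citet[Lemma~2.4]{BK26}. It is useful to us because $k_{u,v}$ is both convex and Lipschitz.

The lemma applies almost surely to $G=F_n$. Put
\[
\psi(x)=\int J(v)\big(\ind\{x\le y\}-v\big)\dd y,\qquad Y=\psi(X),\qquad Y_i=\psi(X_i).
\]
Then $\E Y=0$, and our second standing assumption is
\begin{equation}\label{A2}
0<\sigma^2:=\E Y^2<\infty .
\end{equation}
The standardized integrated quantile and integrated cdf are
\[
T_n=\frac{\sqrt n}{\sigma}\big(\rho(F)-\rho(F_n)\big),\qquad
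W_n=\frac1{\sigma\sqrt n}\sum_{i=1}^nY_i ,
\]
so that $T_n=W_n+\sqrt n\,\Gamma(F,F_n)/\sigma$. The distance between their laws is
\[
d_n=\sup_x\big|\Prob(T_n\le x)-\Prob(W_n\le x)\big| .
\]

We next introduce the modulus that sets the scale of $d_n$. For a pair $(u,y)$, let
\[
M=\begin{cases}1-u,&v<u,\\ u,&v\ge u,\end{cases}
\qquad\quad
N=\frac{(u\vee v)(1-u\wedge v)}{(u-v)^2}\in(1,\infty].
\]
Here $M$ is the largest possible value of $k_{u,v}(G(y)-v)$, and $N$ is roughly the sample size needed to tell the level $u$ from the level $v$. Define
\begin{equation}\label{omega}
\omega(t)=\iint_{\{N\ge t\}}\min\Big\{M,\frac{\tau(v)}{\sqrt t}\Big\}\,|\nu|(\dd u)\,\dd y .
\end{equation}
We call a positive sequence $r_n\to0$ \emph{admissible} if
\begin{equation}\label{rate}
1+\sup_{n^{1/4}\le t\le n}t\,\omega(t)=O(\sqrt n\,r_n).
\end{equation}
An admissible sequence exists exactly when $\sqrt t\,\omega(t)\to0$ as $t\to\infty$.

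\begin{remark}\label{onelevel}
Let $\nu$ be the unit mass at $p$, and let $L(h)$ be the length of $\{y:|F(y)-p|\le h\}$. For small $h$,
\[
F^{-1}(p+h)-F^{-1}(p-h)\le L(h)\le F^{-1}(p+2h)-F^{-1}(p-h).
\]
Since $N\ge t$ forces $|u-v|\le t^{-1/2}$, we have $\sqrt t\,\omega(t)\le L(t^{-1/2})$. Thus an admissible sequence exists whenever $F^{-1}$ is continuous at $p$. If $0<\beta\le1$ and
\begin{equation}\label{holder}
F^{-1}(p+h)-F^{-1}(p-h)=O(h^\beta),\qquad h\downarrow0,
\end{equation}
then $r_n=n^{-\beta/2}$ is admissible.
\end{remark}

It remains to describe the leading term. Let $Z$ be standard normal, with cdf $\Phi$ and density $\phi$, and put
\[
\kappa(v)=\frac1{\sigma\tau(v)}\int_0^v\psi\big(F^{-1}(u)\big)\dd u,\qquad
Z_x(v)=\kappa(v)x+\sqrt{1-\kappa(v)^2}\,Z .
\]
For a uniform variable $U$, the number $\kappa(v)$ is the correlation between $\ind\{U\le v\}$ and $\psi(F^{-1}(U))$. It is continuous in $v\in(0,1)$. Set
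\[
B_{n,x}(y)=\begin{cases}\tau(v)Z_x(v)/\sqrt n,&\tau(v)^2\ge n^{-1/5},\\ F_n(y)-v,&\tau(v)^2<n^{-1/5},\end{cases}
\]
and
\begin{equation}\label{mn}
m_n(x)=\frac{\sqrt n}{\sigma}\iint_{\{|u-v|\le n^{-1/4}\}}\E\,k_{u,v}\big(B_{n,x}(y)\big)\,\nu(\dd u)\,\dd y .
\end{equation}
Only univariate normal and binomial expectations occur in \eqref{mn}. In the body of the distribution, the error $F_n(y)-v$ is replaced by its normal approximation given $W_n=x$. In the tails it keeps its binomial law, and it contributes a bias that does not depend on $x$.

We call $Y$ \emph{non-lattice} if it is not concentrated on any set $a+b\mathbb Z$.

\begin{theorem}\label{main}
Assume \eqref{A1} and \eqref{A2}, and let $r_n$ be admissible. Then $m_n$ is well defined for large $n$, and the following statements hold.
\begin{enumerate}
\item[\rm1)] We have $d_n=O(r_n)$ and $\sup_x\phi(x)|m_n(x)|=O(r_n)$.
\item[\rm2)] If $Y$ is non-lattice, or if $\sqrt n\,r_n\to\infty$, then
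\begin{equation}\label{expansion}
\sup_x\big|\Prob(T_n\le x)-\Prob(W_n\le x)+\phi(x)m_n(x)\big|=o(r_n).
\end{equation}
\end{enumerate}
\end{theorem}

The theorem needs neither a third moment nor Cram\'er's condition. By Remark~\ref{onelevel}, part~1) covers every non-degenerate case of the central limit theorem in \citet[Corollary~3.3]{WZ23}, and so does part~2) when $Y$ is non-lattice.

\section{An excursion into second-order inference}\label{inference}

Suppose that $\E|Y|^3<\infty$. The Berry--Esseen theorem gives $\Prob(W_n\le x)=\Phi(x)+O(n^{-1/2})$ uniformly in $x$. For non-lattice $Y$, Esseen's theorem identifies the error as $-\E Y^3(x^2-1)\phi(x)/(6\sigma^3\sqrt n)+o(n^{-1/2})$ \citep[Section~XVI.4]{F71}. The next corollary is therefore immediate.

\begin{corollary}\label{edge}
Under the conditions of Theorem~\ref{main}, part~2), and if $\E|Y|^3<\infty$, then uniformly in $x$,
\[
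\Prob(T_n\le x)=\Phi(x)-\phi(x)\Big\{\frac{\E Y^3}{6\sigma^3\sqrt n}(x^2-1)+m_n(x)\Big\}+o(r_n).
\]
\end{corollary}

For step weights, $m_n$ has a simple limit when the quantile function behaves like a power at the steps.

\begin{corollary}\label{steps}
Let $J$ be a step function with jumps $\nu_1,\dots,\nu_l$ at $p_1,\dots,p_l\in(0,1)$, and assume \eqref{A1} and \eqref{A2}. Suppose that for some $\beta\in(0,1]$ and $q_j^\pm\ge0$,
\[
\big|F^{-1}(p_j\pm h)-F^{-1}(p_j)\big|=\big(q_j^\pm+o(1)\big)h^\beta,\qquad h\downarrow0 .
\]
If $\beta=1$, suppose also that $Y$ is non-lattice. Then, uniformly in $x$,
\[
n^{\beta/2}\big(\Prob(W_n\le x)-\Prob(T_n\le x)\big)\to\phi(x)m(x),
\]
where
\[
m(x)=\sum_{j=1}^l\frac{\nu_j\,\tau(p_j)^{1+\beta}}{(1+\beta)\sigma}\,
\E\Big[q_j^-\big(Z_x(p_j)\big)_+^{1+\beta}+q_j^+\big(-Z_x(p_j)\big)_+^{1+\beta}\Big].
\]
\end{corollary}

When $\beta=1$ and $q_j^\pm=q_j$, the expectation equals $q_j\{1+\kappa(p_j)^2(x^2-1)\}$. For the trimmed mean, where $J=\ind_{[p_1,p_2)}$ and $Y$ is bounded, we then recover the coefficients of \citet[equation~(1.25)]{GH11}, up to our sign convention. Their density assumption is replaced by differentiability of $F^{-1}$ at the two levels and the non-lattice condition. Under their stronger assumption they obtain a smaller remainder.

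For one level, the conditions cannot be weakened. Note that $T_n$ is unchanged when $J$ is multiplied by a positive constant, so the next theorem is a statement about the empirical ES.

\begin{theorem}\label{iff}
Let $J=\ind_{[p,1)}$, and suppose that $(X-x_p)_+$ has a finite and positive variance, which then equals $\sigma^2$.
\begin{enumerate}
\item[\rm1)] For $0<\beta\le1$, we have $d_n=O(n^{-\beta/2})$ if and only if \eqref{holder} holds.
\item[\rm2)] We have $\sup_x|\Prob(T_n\le x)-\Phi(x)|=O(n^{-1/2})$ if and only if $\E X_+^3<\infty$ and \eqref{holder} holds with $\beta=1$.
\item[\rm3)] There is a polynomial $P$ such that
\begin{equation}\label{classical}
\sup_x\big|\Prob(T_n\le x)-\Phi(x)+n^{-1/2}P(x)\phi(x)\big|=o(n^{-1/2})
\end{equation}
if and only if $\E X_+^3<\infty$, the variable $(X-x_p)_+$ is non-lattice, and $F^{-1}$ has a finite derivative $q$ at $p$. In that case, with $\pi_p=\E(X-x_p)_+$ and $Y=\pi_p-(X-x_p)_+$,
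\[
P(x)=\frac{\E Y^3+3p^2\pi_p^2\,q}{6\sigma^3}(x^2-1)+\frac{p(1-p)\,q}{2\sigma}.
\]
\end{enumerate}
\end{theorem}

Monotone functions are differentiable almost everywhere. Hence, for every continuous $F$ with $\E X_+^3<\infty$, expansion~\eqref{classical} holds at almost every level $p$. This includes singular distributions.

\begin{remark}
Spliced loss models may have a density with different positive one-sided limits at $x_p$. Suppose this is so and $\E X_+^3<\infty$. Then the Berry--Esseen rate holds but \eqref{classical} fails. Moreover, $q^+\ne q^-$ and $\kappa(p)>0$, so $m(x)\ne m(-x)$ for $x>0$. The coverage error $\Prob(|T_n|\le x)-\Prob(|Z|\le x)$ is then of exact order $n^{-1/2}$, whereas \eqref{classical} would make it $o(n^{-1/2})$.
\end{remark}

\section{Coherent distortion risk measures and unbounded weights}\label{distortion}

A mixture of Expected Shortfalls with mixing measure $\mu$, as in \citet[Section~4]{WZ23}, is functional~\eqref{rho} with $J(u)=\int_{[0,u]}(1-p)^{-1}\mu(\dd p)$. The following criterion makes Theorem~\ref{main} available without any smoothness of $\mu$ or $F$.

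\begin{lemma}\label{criterion}
An admissible sequence exists if $J$ and $F^{-1}$ have no common jump and
\[
\iint\tau(v)\min\Big\{\frac uv,\frac{1-u}{1-v}\Big\}\,|\nu|(\dd u)\,\dd y<\infty .
\]
\end{lemma}

The integral is finite, for example, when $J$ has bounded variation and $\E|X|^{a}<\infty$ for some $a>2$.

For unbounded weights, the binomial part of $m_n$ can dominate. To illustrate, take the proportional hazards transform of a Lomax risk:
\begin{equation}\label{lomax}
J(u)=\gamma(1-u)^{\gamma-1},\qquad F(y)=1-(1+y)^{-\alpha},\quad y\ge0,
\end{equation}
with $0<\gamma<1$ and $\alpha>0$. The asymptotic variance is finite exactly when
\[
\theta:=\gamma-\frac12-\frac1\alpha>0 .
\]

\begin{corollary}\label{ph}
In model~\eqref{lomax} with $\theta>0$, we have, uniformly in $x$,
\[
n^\theta\big(\Phi(x)-\Prob(T_n\le x)\big)\to\frac{\phi(x)}{\alpha\sigma}\int_0^\infty\big(z^\gamma-\E\,\Pi_z^\gamma\big)z^{-1-1/\alpha}\dd z ,
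\]
where $\Pi_z$ is a Poisson variable with mean $z$. The integral is finite and positive.
\end{corollary}

Since $\theta<1/2$, the Berry--Esseen rate fails throughout this model, however large $\alpha$ is. To first order, the whole error of the normal approximation comes from the gap.

\section{Concluding notes}\label{notes}

Bound~\eqref{wz} shows when integrated quantiles may be exchanged for integrated cdf's. Theorem~\ref{main} computes the error of that exchange under iid sampling. For the ES, the error is governed by the increments of the quantile function at one point.

The scope of the results is limited in three ways. First, unlike \eqref{wz}, they concern empirical cdf's only. Second, $T_n$ is standardized by the true $\sigma$, and we have not treated Studentization. Third, we do not claim that $m_n$ always has exact order $r_n$. For a signed measure $\nu$, in particular, different levels can cancel, and \eqref{expansion} then says only that $d_n=o(r_n)$.

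\appendix
\section{Proofs}\label{proofs}

We prove Lemma~\ref{identity} and three auxiliary lemmas before turning to Theorem~\ref{main}. Its proof frees a small block of observations from the gap and uses that block for smoothing. This device is familiar from $U$-statistics \citep{CW77,CJ78}. To control its cost, we use convexity to bound each error by a sum of two terms, each of which ignores half of the sample.

We write $\phi_\varepsilon$ for the centered normal density with variance $\varepsilon$, and $C$ for constants that may depend on $F$, $J$ and the constant in \eqref{rate}. For a pair $(u,y)$, put
\[
k=k_{u,v},\qquad\delta=|u-v|,\qquad s=\tau(v)/\sqrt n,\qquad w=\min\{M,s\}.
\]
Thus $k(z)=(\pm z-\delta)_+$, with the plus sign when $v<u$. Directly from the definitions,
\begin{equation}\label{elem}
\max\{\tau(v)^2,\delta\}\le(u\vee v)(1-u\wedge v)\le\tau(v)^2+\delta,\qquad \tau(v)^2\le M+\delta .
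\end{equation}
Let $\mathcal S$ be the set of pairs with $\delta\le n^{-1/4}$. On $\mathcal S$ we have $N\ge1/\delta\ge n^{1/4}$. We call a pair in $\mathcal S$ \emph{central} if $\tau(v)^2\ge n^{-1/5}$. For large $n$, every central pair has $M\ge n^{-1/5}-n^{-1/4}\ge s$, and so $w=s$.

\begin{proof}[\bf Proof of Lemma~\ref{identity}]
The first condition in \eqref{A1} makes $J$ integrable. With $\Psi(a)=\int_0^aJ(u)\dd u$, Fubini's theorem gives
\[
\rho(G)=\int_0^\infty\big(\Psi(1)-\Psi(G(y))\big)\dd y-\int_{-\infty}^0\Psi(G(y))\,\dd y ,
\]
and likewise for $F$. Hence $\Gamma(F,G)=\int\int_v^{G(y)}(J(t)-J(v))\,\dd t\,\dd y$. For $a\ge v$,
\[
\int_v^a\big(J(t)-J(v)\big)\dd t=\int_v^a\nu((v,t])\,\dd t=\int_{u>v}(a-u)_+\,\nu(\dd u).
\]
For $a<v$, the left-hand side equals $\int_a^v\nu((t,v])\dd t=\int_{u\le v}(u-a)_+\nu(\dd u)$. In both cases it is $\int k_{u,v}(a-v)\nu(\dd u)$.
\end{proof}

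\begin{lemma}\label{kernel}
Let $H$ be the empirical cdf of $m\ge n/3$ independent copies of $X$. Then
\begin{gather*}
\|k(H(y)-v)\|_2\le\sqrt3\,w,\qquad \E\,k(H(y)-v)\le\sqrt3\,w\,e^{-n/(12N)},\\
\sup_x\phi(x)\,\E\,k\big(sZ_x(v)\big)\le Cs\,e^{-n/(4N)}.
\end{gather*}
\end{lemma}

\begin{proof}
The first bound follows from $k(H(y)-v)\le\min\{M,|H(y)-v|\}$. Chernoff's bound for the binomial law gives
\[
\Prob\big(k(H(y)-v)>0\big)\le\exp\Big(-m\int_{u\wedge v}^{u\vee v}\frac{|u-t|}{t(1-t)}\dd t\Big)\le e^{-m/(2N)},
\]
and the Cauchy--Schwarz inequality yields the second bound. For the third, put $a=\delta/s$, so that $a^2\ge n/N$ by \eqref{elem}. Since $|Z_x(v)|\le(x^2+Z^2)^{1/2}$, the quantity in question is at most
\[
s\int_{\{z:\,x^2+z^2>a^2\}}(x^2+z^2)^{1/2}e^{-(x^2+z^2)/2}\dd z\le Cs\,e^{-a^2/4}\int_\R e^{-z^2/8}\dd z .\qedhere
\]
\end{proof}

\begin{lemma}\label{local}
Let $r_n$ be admissible, and suppose that $Y$ is non-lattice or $\sqrt n\,r_n\to\infty$. Let $I\subset\{1,\dots,n\}$ satisfy $|I|/n\to\varepsilon\in(0,1)$, and put $W'=\sum_{i\notin I}Y_i/(\sigma\sqrt n)$. Let $V=V_n$ be such that $(V,W')$ is independent of $(X_i)_{i\in I}$. Then, uniformly in $x$:
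\begin{enumerate}
\item[\rm(a)] if $\E|V|=O(r_n)$, then $\Prob(|W_n-x|\le|V|)\le\varepsilon^{-1/2}\E|V|+o(r_n)$;
\item[\rm(b)] if $\|V\|_2=O(r_n)$, then $\Prob(W_n+V\le x)=\Prob(W_n\le x)-\E[V\phi_\varepsilon(x-W')]+o(r_n)$.
\end{enumerate}
For arbitrary $Y$ and admissible $r_n$, both statements hold with $O(r_n)$ in place of $o(r_n)$.
\end{lemma}

\begin{proof}
The local limit theorem states that
\[
\eta_m(h):=\sqrt m\,\sup_z\Big|\Prob\Big(z<W_m\le z+\frac h{\sqrt m}\Big)-\Prob\Big(z<Z\le z+\frac h{\sqrt m}\Big)\Big|\to0 .
\]
It holds for every $h>0$ in the non-lattice case \citep{St65}, and for $h$ equal to the maximal span of $Y/\sigma$ in the lattice case \citep[Chapter~VII]{P75}. Approximate an interval $\Delta$ of length $|\Delta|$ from inside and outside by cells of length $h/\sqrt m$. This gives
\[
\big|\Prob(W_m\in\Delta)-\Prob(Z\in\Delta)\big|\le\frac{\eta_m(h)}h|\Delta|+\frac{2\eta_m(h)+2h}{\sqrt m}.
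\]
The right-hand side is $o(1)|\Delta|+O(m^{-1/2})$. In the non-lattice case we may let $h\to0$ slowly and obtain $o(1)|\Delta|+o(m^{-1/2})$. Recall that $n^{-1/2}=O(r_n)$.

Now condition on $(V,W')$ and apply this estimate to $W_n-W'$, which has the law of $\sqrt{|I|/n}\,W_{|I|}$. An interval of length $2|V|$ gives (a). The interval with end-points $x-W'-V$ and $x-W'$ gives
\[
\Prob(W_n\le x)-\Prob(W_n+V\le x)=\E\int_0^V\phi_{|I|/n}(x-W'-t)\,\dd t+o(r_n).
\]
Replacing the integrand by $\phi_\varepsilon(x-W')$ costs $o(\E|V|)+O(\E V^2)=o(r_n)$. This proves (b).
\end{proof}

\begin{lemma}\label{joint}
Let $I$, $\varepsilon$ and $W'$ be as in Lemma~\ref{local}. Uniformly over $x\in\R$ and the pairs in $\mathcal S$,
\[
\Big|\E\big[k(F_n(y)-v)\,\phi_\varepsilon(x-W')\big]-\phi(x)\,\E\,k\big(B_{n,x}(y)\big)\Big|\le\big(\sqrt\varepsilon+o(1)\big)w .
\]
\end{lemma}

\begin{proof}
Take any sequence of central pairs, and pass to a subsequence along which $\kappa(v)$ converges to some $\kappa$. Since $n\tau(v)^2\to\infty$, Lindeberg's theorem shows that $((F_n(y)-v)/s,W')$ converges in law to a centered normal pair $(Z_1,Z_2)$. Its variances are $1$ and $1-\varepsilon$, and its covariance is $(1-\varepsilon)\kappa$. The functions
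\[
(z_1,z_2)\mapsto(\pm z_1-a)_+\,\phi_\varepsilon(x-z_2),\qquad a\ge0,\ x\in\R,
\]
are equicontinuous on compact sets and are bounded by $|z_1|/\sqrt\varepsilon$. The first coordinate has second moment one, so the expectations of these functions converge uniformly in $a$ and $x$.

Let $Z_3$ be independent of $(Z_1,Z_2)$, with density $\phi_\varepsilon$. Then
\[
\E\big[(\pm Z_1-a)_+\phi_\varepsilon(x-Z_2)\big]=\phi(x)\,\E\big[(\pm Z_1-a)_+\mid Z_2+Z_3=x\big].
\]
The conditional law of $Z_1$ is that of $\kappa'x+\sqrt{1-\kappa'^2}\,Z$, with $\kappa'=(1-\varepsilon)\kappa$. Replacing $\kappa'$ by $\kappa$ changes the right-hand side by at most $\phi(x)(\varepsilon|x|+\sqrt{2\varepsilon})\le\sqrt\varepsilon$. Replacing $\kappa$ by $\kappa(v)$ changes it by $o(1)$. Taking $a=\delta/s$ and multiplying by $s=w$ settles the central pairs.

For the other pairs, let $S=nF_n(y)$ and $g(j)=\E[\phi_\varepsilon(x-W')\mid S=j]$. The samples conditioned on $S=j$ and on $S=j+1$ can be coupled so that they differ in one observation. That observation has the law of $X$ given $X>y$ in the first sample, and given $X\le y$ in the second. Therefore
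\[
|g(j+1)-g(j)|\le\frac{\|\phi_\varepsilon'\|_\infty\,e(y)}{\sigma\sqrt n},\qquad e(y)=\E\big[|Y|\,\big|\,X\le y\big]+\E\big[|Y|\,\big|\,X>y\big].
\]
The standard deviation of $g(S)$ is thus at most $\|\phi'_\varepsilon\|_\infty e(y)\tau(v)/\sigma$. By the Cauchy--Schwarz inequality,
\[
e(y)\tau(v)\le\big((1-v)\E[Y^2;X\le y]\big)^{1/2}+\big(v\,\E[Y^2;X>y]\big)^{1/2},
\]
which tends to zero uniformly on $\{\tau(v)^2<n^{-1/5}\}$. The variable $k(F_n(y)-v)$ is a function of $S$ with $L^2$ norm at most $w$. Its covariance with $\phi_\varepsilon(x-W')$ is therefore $o(w)$. Finally, $\E\phi_\varepsilon(x-W')\to\phi(x)$ uniformly in $x$, by the central limit theorem.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{main}]
Fix an integer $K\ge2$ and put $\varepsilon=K^{-6}$ and $\eta=K^{-1/2}$. The constants $C$ will not depend on $K$, whereas the terms $o(r_n)$ may. Throughout, $n$ is large. For a set $\mathcal E$ of pairs, write
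\[
\langle f\rangle_{\mathcal E}=\frac{\sqrt n}\sigma\iint_{\mathcal E}f\,|\nu|(\dd u)\,\dd y .
\]

\emph{Step 1: near and far pairs.} Let $j\ge1$. A pair in $\mathcal S$ with $n/N\le j$ has $N\ge t:=\max\{n/j,n^{1/4}\}$. By \eqref{rate}, the value of $\langle w\rangle$ over all such pairs is at most $\sqrt n\,\omega(t)/\sigma\le Cjr_n$. Put $\mathcal A=\mathcal S\cap\{n/N\le K\}$ and $\mathcal B=\mathcal S\setminus\mathcal A$. Summing over $j$, we obtain
\begin{equation}\label{shells}
\langle w\rangle_{\mathcal A}\le CKr_n,\qquad
\langle we^{-n/(12N)}\rangle_{\mathcal S}\le Cr_n,\qquad
\langle we^{-n/(12N)}\rangle_{\mathcal B}\le Cr_n/K .
\end{equation}
Together with Lemma~\ref{kernel}, this shows that \eqref{mn} converges absolutely and that $\sup_x\phi(x)|m_n(x)|=O(r_n)$. We now work under the assumptions of part~2).

\emph{Step 2: freeing a block.} Split the sample into its first $\lfloor n/2\rfloor$ observations and the rest, with empirical cdf's $F^{(1)}$ and $F^{(2)}$. Since $k$ is convex and non-negative,
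\begin{equation}\label{halves}
k(F_n(y)-v)\le k(F^{(1)}(y)-v)+k(F^{(2)}(y)-v).
\end{equation}
Let $I$ consist of the last $\lfloor\varepsilon n\rfloor$ indices, and define $W'$ as in Lemma~\ref{local}. A tilde will indicate that the $X_i$, $i\in I$, have been replaced by fresh independent copies. Put
\[
\widetilde D=\frac{\sqrt n}\sigma\iint_{\mathcal A}k(\widetilde F_n(y)-v)\,\nu(\dd u)\,\dd y,\qquad
V_j=\big\langle k(\widetilde F^{(j)}(y)-v)\big\rangle_{\mathcal A},\qquad V=V_1+V_2 .
\]
The vector $(\widetilde D,V,W')$ is independent of $(X_i)_{i\in I}$. By \eqref{halves}, Lemma~\ref{kernel}, Minkowski's inequality and \eqref{shells},
\begin{equation}\label{V}
|\widetilde D|\le V,\qquad\E V\le Cr_n,\qquad\|V\|_2\le CKr_n .
\end{equation}

The replacement changes the contribution of $\mathcal A$ by at most
\[
R_0=\big\langle\min\{M,|F_n(y)-\widetilde F_n(y)|\}\big\rangle_{\mathcal A}.
\]
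The difference $F_n(y)-\widetilde F_n(y)$ has second moment at most $2\varepsilon s^2$. It is a multiple of $1/n$, so it is non-zero with probability at most $2\varepsilon(ns)^2$. If $M\ge s$, the integrand of $R_0$ has mean at most $\sqrt{2\varepsilon}\,w$. Suppose that $M<s$. On $\mathcal A$, \eqref{elem} gives $\delta^2\le Ks^2+K\delta/n$, whence $\delta\le\sqrt K s+K/n$. Using \eqref{elem} again,
\[
ns^2\le M+\delta\le(1+\sqrt K)s+K/n ,
\]
and so $ns\le3\sqrt K$. The integrand then has mean at most $18K\varepsilon w$. Combining the two cases with \eqref{shells}, we get $\E R_0\le CK^2\sqrt\varepsilon\,r_n=Cr_n/K$.

Now put
\[
R_1=\big\langle k(F^{(1)}(y)-v)\big\rangle_{\mathcal B},\qquad
R_2=R_0+\big\langle k(F^{(2)}(y)-v)\big\rangle_{\mathcal B},\qquad R=R_1+R_2 .
\]
Then $\E R\le Cr_n/K$. The variable $R_1$ does not involve the second half of the sample, and $R_2$ does not involve the first. Let $\Omega_n=\{\|F_n-F\|_\infty\le n^{-1/4}\}$. By the Dvoretzky--Kiefer--Wolfowitz inequality \citep{M90}, $\Prob(\Omega_n^c)\le2e^{-2\sqrt n}=o(r_n)$. On $\Omega_n$, pairs outside $\mathcal S$ contribute nothing to the gap. Lemma~\ref{identity} and \eqref{halves} therefore give
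\begin{equation}\label{approx}
|T_n-W_n-\widetilde D|\le R\qquad\text{on }\Omega_n .
\end{equation}

\emph{Step 3: removing $R$.} Let $E_x=\{|W_n-x|\le(1+\eta^{-1})R\}$. This event is contained in the union of the two events $\{|W_n-x|\le4R_j/\eta\}$. Apply Lemma~\ref{local}(a) to each of them, with the half of the sample that $R_j$ ignores as the block. This gives
\begin{equation}\label{Ex}
\sup_x\Prob(E_x)\le C\,\E R/\eta+o(r_n)\le CK^{-1/2}r_n+o(r_n).
\end{equation}
We claim that on $\Omega_n\setminus E_x$,
\begin{equation}\label{sandwich}
\ind\{W_n+\widetilde D+\eta V\le x\}\le\ind\{T_n\le x\}\le\ind\{W_n+\widetilde D-\eta V\le x\}.
\end{equation}
If $R\le\eta V$, this follows from \eqref{approx}. If $R>\eta V$, then each of the three variables lies within $V+R\le(1+\eta^{-1})R<|W_n-x|$ of $W_n$. All three are then on the same side of $x$, and the indicators are equal.

\emph{Step 4: smoothing.} By \eqref{V}, Lemma~\ref{local}(b) applies to $\widetilde D\pm\eta V$ with the block $I$. To bound the resulting term in $V$, note that $V_1$ ignores the observations of the second half outside $I$, and $V_2$ ignores the first half. Let $W''$ be the part of $W'$ that belongs to either of these two groups. Its variance tends to a limit of at least $1/2-\varepsilon$, so the central limit theorem gives
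\[
\limsup_n\sup_z\E\phi_\varepsilon(z-W'')\le\phi_{1/2}(0)<1 .
\]
Integrating out $W''$ first, we get $\E[V\phi_\varepsilon(x-W')]\le\E V\le Cr_n$. With \eqref{Ex} and \eqref{sandwich}, this yields
\[
\sup_x\big|\Prob(T_n\le x)-\Prob(W_n\le x)+\E[\widetilde D\,\phi_\varepsilon(x-W')]\big|\le CK^{-1/2}r_n+o(r_n).
\]

\emph{Step 5: identifying the leading term.} The pairs $(\widetilde F_n,W')$ and $(F_n,W')$ have the same law. Use Lemma~\ref{joint} on $\mathcal A$ and Lemma~\ref{kernel} on $\mathcal B$. Uniformly in $x$,
\begin{align*}
\big|\E[\widetilde D\,\phi_\varepsilon(x-W')]-\phi(x)m_n(x)\big|
&\le\big(\sqrt\varepsilon+o(1)\big)\langle w\rangle_{\mathcal A}+C\langle we^{-n/(12N)}\rangle_{\mathcal B}\\
&\le Cr_n/K+o(r_n).
\end{align*}
Thus the left-hand side of \eqref{expansion}, divided by $r_n$, has upper limit at most $CK^{-1/2}$. Letting $K\to\infty$ proves part~2). In the general case, the same argument with $K=2$ and the last sentence of Lemma~\ref{local} gives \eqref{expansion} with $O(r_n)$ in place of $o(r_n)$. This completes part~1).
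\end{proof}

The results of Section~\ref{inference} need two further lemmas. For a level $p$ satisfying \eqref{holder}, let $\lambda_n$ be $n^{\beta/2}$ times the image of Lebesgue measure on $\{y:|F(y)-p|\le n^{-1/4}\}$ under the map $y\mapsto\sqrt n(F(y)-p)$. For large $n$, Remark~\ref{onelevel} gives
\begin{equation}\label{growth}
\lambda_n([-z,z])\le Cz^\beta\qquad\text{for all }z>0 .
\end{equation}
Moreover, for $0<z\le n^{1/4}$,
\begin{equation}\label{increments}
\begin{aligned}
\lambda_n([0,z))&=n^{\beta/2}\big(F^{-1}(p+z/\sqrt n)-x_p\big),\\
\lambda_n([-z,0))&=n^{\beta/2}\big(x_p-F^{-1}(p-z/\sqrt n)\big).
\end{aligned}
\end{equation}

\begin{lemma}\label{limit}
Let $m_{n,p}$ be given by \eqref{mn} with the unit mass at $p$ in place of $\nu$, keeping $\sigma$ and $\kappa$ unchanged. If $\lambda_n\to\lambda$ vaguely along a subsequence, then along it $n^{\beta/2}\phi\,m_{n,p}\to\phi\,m_\lambda$ uniformly on $\R$, where
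\[
\sigma m_\lambda(x)=\int_{z<0}\E\big(\tau(p)Z_x(p)+z\big)_+\lambda(\dd z)+\int_{z\ge0}\E\big(-\tau(p)Z_x(p)-z\big)_+\lambda(\dd z).
\]
\end{lemma}

\begin{proof}
For large $n$, all the pairs involved are central. Hence $\sigma n^{\beta/2}m_{n,p}(x)$ is the displayed expression with $\lambda_n$ in place of $\lambda$ and $p+z/\sqrt n$ in place of $p$. Multiply the integrands by $\phi(x)$. They are then at most $Ce^{-z^2/4}$, by the proof of Lemma~\ref{kernel}. By continuity of $\tau$ and $\kappa$, they converge uniformly in $(x,z)$ to the limiting integrands. The latter are Lipschitz in $z$ on each half-line, uniformly in $x$. By \eqref{growth}, small and large values of $|z|$ contribute uniformly little, and vague convergence handles the remaining range.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{steps}]
By Remark~\ref{onelevel}, $r_n=n^{-\beta/2}$ is admissible, and part~2) of Theorem~\ref{main} applies. We have $m_n=\sum_j\nu_jm_{n,p_j}$. At the level $p_j$, \eqref{increments} shows that $\lambda_n\to\lambda$ vaguely, where $\lambda([0,z))=q_j^+z^\beta$ and $\lambda([-z,0))=q_j^-z^\beta$. Now apply Lemma~\ref{limit} and the formula $\int_0^\infty(a-z)_+\dd(z^\beta)=a_+^{1+\beta}/(1+\beta)$.
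\end{proof}

The next lemma is a one-sided converse to the Berry--Esseen theorem. Its proof uses the leading term of \citet{Ha82}; see \citet{HB84} for a two-sided converse.

\begin{lemma}\label{onesided}
If $\sup_x(\Phi(x)-\Prob(W_n\le x))=O(n^{-1/2})$, then $\E[Y^3;|Y|\le\sigma\sqrt n]$ is bounded in $n$.
\end{lemma}

\begin{proof}
Put $\xi=Y/(\sigma\sqrt n)$, $a_n=n\E\min\{\xi^2,\xi^4\}$ and $b_n=n\E[\xi^3;|\xi|\le1]$. By dominated convergence, $H_n:=a_n+|b_n|\to0$. Define
\[
\Lambda_n(x)=n\E\Big[\Phi(x-\xi)-\Phi(x)+\xi\phi(x)-\tfrac12\xi^2\phi'(x)\Big].
\]
The derivative of $\Phi+\Lambda_n$ is bounded uniformly in $n$. Its Fourier transform is $e^{-t^2/2}(1+f_n(t))$, where $f_n(t)=n(\E e^{it\xi}-1)+t^2/2$. Taylor's formula gives $|f_n(t)|\le CH_n(t^2+t^4)$. For a sufficiently small $c>0$ and all $|t|\le c\sqrt n$, the number $n\log\E e^{it\xi}+t^2/2$ equals $f_n(t)+O(t^4/n)$ and has modulus at most $t^2/4$. In this range, therefore,
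\[
\big|\E e^{itW_n}-e^{-t^2/2}(1+f_n(t))\big|\le C(H_n^2+n^{-1})(t^4+t^8)e^{-t^2/4}.
\]
Esseen's smoothing inequality \citep[Section~XVI.3]{F71} yields
\[
\sup_x|\Prob(W_n\le x)-\Phi(x)-\Lambda_n(x)|=O(H_n^2+n^{-1/2}).
\]
By hypothesis, it follows that $\sup_x(-\Lambda_n(x))=O(H_n^2+n^{-1/2})$.

The function $\phi'$ vanishes at infinity and has a unique global maximum at $-1$, where $\phi'''(-1)<0$. Hence, for some $c'>0$,
\[
-\Lambda_n(-1)=n\E\Big[\xi^2\int_0^1(1-t)\big(\phi'(-1)-\phi'(-1-t\xi)\big)\dd t\Big]\ge c'a_n .
\]
Also, $-\Lambda_n(x)=b_n\phi''(x)/6+O(a_n)$ uniformly in $x$, and $\phi''$ takes both signs. These two facts give $H_n\le C\sup_x(-\Lambda_n(x))=O(H_n^2+n^{-1/2})$. Since $H_n\to0$, we conclude that $\sqrt n\,b_n$ is bounded.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{iff}]
Here $Y=\pi_p-(X-x_p)_+$ is bounded above, and $T_n\ge W_n$.

\emph{Part 1).} Sufficiency follows from Remark~\ref{onelevel} and Theorem~\ref{main}. For necessity, let $L_n=L(n^{-1/2})$, consider only those $n$ for which $L_n>0$, and put
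\[
V=\sqrt n\int_{\{|F(y)-p|\le n^{-1/2}\}}k_{p,v}(F_n(y)-v)\,\dd y\le\sigma(T_n-W_n).
\]
Minkowski's inequality gives $\|V\|_2\le L_n$. On the range of integration,
\[
\sqrt n\,\E\,k_{p,v}(F_n(y)-v)\ge\E\big(\pm\sqrt n(F_n(y)-v)-1\big)_+ ,
\]
and the right-hand side tends uniformly to $\E(\tau(p)Z-1)_+>0$. Thus $\E V\ge cL_n$ for some $c>0$ and all large $n$. By the Paley--Zygmund inequality, $\Prob(V\ge cL_n/2)\ge c^2/4$. With $b=\sqrt8/c$, Chebyshev's inequality gives $\Prob(|W_n|>b)\le c^2/8$. Therefore
\[
(2b+1)d_n\ge\int_{-b}^{b+1}\Prob(W_n\le x<T_n)\,\dd x\ge\frac{c^2}8\min\Big\{1,\frac{cL_n}{2\sigma}\Big\}.
\]
So $d_n=O(n^{-\beta/2})$ implies $L_n=O(n^{-\beta/2})$, and \eqref{holder} follows by monotonicity.

\emph{Part 2).} Sufficiency follows from part~1) and the Berry--Esseen theorem. Conversely, $\Phi(x)-\Prob(W_n\le x)\le\Phi(x)-\Prob(T_n\le x)$, so Lemma~\ref{onesided} applies. As $Y$ is bounded above, it gives $\E|Y|^3<\infty$, that is, $\E X_+^3<\infty$. The Berry--Esseen theorem for $W_n$ now shows that $d_n=O(n^{-1/2})$, and part~1) gives \eqref{holder}.

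\emph{Part 3).} We have $\kappa(p)=p\pi_p/(\sigma\tau(p))>0$. Sufficiency and the formula for $P$ follow from Corollary~\ref{steps} and Esseen's theorem.

Conversely, assume \eqref{classical}. By part~2), $\E X_+^3<\infty$ and \eqref{holder} holds with $\beta=1$. In particular, $F^{-1}$ is continuous at $p$.

Suppose that $(X-x_p)_+$ is lattice. It has an atom at zero, so $F$ is constant on some interval $[x_p,x_p+h)$. Continuity of $F^{-1}$ at $p$ then forces $F(x_p)>p$. Since $F(x_p-)\le p$, the event $\{F_n(x_p-)\le p\le F_n(x_p)\}$ has probability at least $1/2-o(1)$. On this event the gap vanishes, by Lemma~\ref{identity}. Hence $\Prob(T_n=W_n\in[-3,3])\ge1/3$ for large $n$. But $W_n$ takes only $O(\sqrt n)$ values in $[-3,3]$. So $T_n$ has an atom of mass at least a constant times $n^{-1/2}$, which contradicts \eqref{classical}. Thus $Y$ is non-lattice.

Corollary~\ref{edge} and \eqref{classical} now show that $\sqrt n\,m_n$ converges pointwise to a polynomial $P_1$. By \eqref{growth}, every subsequence of $(\lambda_n)$ has a further subsequence with a vague limit $\lambda$, and $\lambda([-z,z])\le Cz$. Lemma~\ref{limit} gives $m_\lambda=P_1$.

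Next, $\kappa(p)<1$. Indeed, correlation one would make $F^{-1}$ constant on $(p,1)$, hence equal to $x_p$ there, and then $\sigma=0$. So $b:=\tau(p)^2(1-\kappa(p)^2)$ is positive. Differentiating $m_\lambda$ twice under the integral sign, we find
\[
P_1''(x)=\frac{\tau(p)^2\kappa(p)^2}{\sigma}\int_\R\phi_b\big(\tau(p)\kappa(p)x+z\big)\lambda(\dd z).
\]
The right-hand side is non-negative, and its integral over $[-R,R]$ is $O(R)$ as $R\to\infty$. A polynomial with these properties is constant. Hence the convolution $\lambda*\phi_b$ equals a constant $q$, which is determined by $P_1$.

The tempered distribution $\lambda-q\,\dd z$ therefore has zero convolution with $\phi_b$. The Fourier transform of $\phi_b$ has no zeros, so $\lambda=q\,\dd z$. This limit is the same for all subsequences, and \eqref{increments} gives
\[
\sqrt n\,\big(F^{-1}(p\pm n^{-1/2})-x_p\big)\to\pm q .
\]
By monotonicity, $F^{-1}$ has derivative $q$ at $p$.
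\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{criterion}]
The minimum in the hypothesis equals $M/(M+\delta)$. We claim that for $N\ge t>8$,
\[
\min\{\sqrt t\,M,\tau(v)\}\le3\tau(v)M/(M+\delta).
\]
This is clear when $\delta\le M$. Let $\delta>M$ and, by symmetry, $v<u$. Then $M+\delta=1-v$ and $t\le N\le4/(1-v)$. So $v>1/2$, and $\sqrt t\,M\le2M/\sqrt{1-v}\le3\tau(v)M/(1-v)$, as claimed.

As $t\to\infty$, the sets $\{N\ge t\}$ decrease to $\{u=F(y)\}$. That set has measure $\int(F^{-1}(u+)-F^{-1}(u))|\nu|(\dd u)=0$. Dominated convergence gives $\sqrt t\,\omega(t)\to0$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{ph}]
Conditions~\eqref{A1} hold because $\gamma>1/\alpha$. Direct integration shows that $Y$ is a non-constant affine function of $U^{\theta-1/2}$, where $U=1-F(X)$ is uniform. Since $(2+2\theta)(1/2-\theta)<1$, we have $\E|Y|^{2+2\theta'}<\infty$ for some $\theta'\in(\theta,1/2)$. By \citet[Chapter~V]{P75}, $\sup_x|\Prob(W_n\le x)-\Phi(x)|=O(n^{-\theta'})=o(n^{-\theta})$.

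In the variables $a=1-u$ and $b=1-v$, the measure $\nu(\dd u)\dd y$ is a constant multiple of $a^{\gamma-2}b^{-1-1/\alpha}\dd a\,\dd b$. If $N\ge t$, then $(a-b)^2\le(a\vee b)/t$. So either $a\vee b\le4/t$, or else $b\ge2/t$, $b/2\le a\le2b$ and $|a-b|\le\sqrt{2b/t}$. In the first region, bound the integrand of \eqref{omega} by $a$ when $a<b$ and by $\sqrt{b/t}$ otherwise. In the second, bound it by $\sqrt{b/t}$. This gives
\[
\omega(t)\le C\int_0^{4/t}\big(b^\gamma+t^{-1/2}b^{\gamma-1/2}\big)b^{-1-1/\alpha}\dd b+\frac Ct\int_{2/t}^1b^{\gamma-2-1/\alpha}\dd b=O(t^{-1/2-\theta}).
\]
Thus $r_n=n^{-\theta}$ is admissible, and \eqref{expansion} holds.

We now compare $m_n(x)$ with $\sqrt n\,\E\Gamma(F,F_n)/\sigma$. For central pairs and large $n$, we have $a\ge b/2$. Since $\int_0^1k_{u,v}(z)\dd u\le z^2/2$, these pairs contribute to either quantity at most
\[
\frac{C(1+x^2)}{\sqrt n}\int_{n^{-1/5}}^1b^{\gamma-2-1/\alpha}\dd b=(1+x^2)\,o(n^{-\theta}).
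\]
The other pairs in $\mathcal S$ contribute equally to both. Pairs outside $\mathcal S$ contribute at most $\sqrt n\,\E[\Gamma(F,F_n);\Omega_n^c]/\sigma$ to the second quantity. This is $o(n^{-\theta})$, because $0\le\Gamma(F,F_n)\le\rho(F)+\sigma|W_n|$ is bounded in $L^2$.

Finally, let $S_{n,z}$ be binomial with parameters $n$ and $z/n$. The substitution $b=z/n$ gives
\[
\E\Gamma(F,F_n)=\rho(F)-\E\rho(F_n)=\frac{n^{-1/2-\theta}}\alpha\int_0^n\big(z^\gamma-\E S_{n,z}^\gamma\big)z^{-1-1/\alpha}\dd z .
\]
Jensen's inequality and the bound $t^\gamma\ge1+\gamma(t-1)-(t-1)^2$, $t\ge0$, show that $0\le z^\gamma-\E S_{n,z}^\gamma\le\min\{z^\gamma,z^{\gamma-1}\}$. Also, $\E S_{n,z}^\gamma\to\E\Pi_z^\gamma<z^\gamma$. Dominated convergence completes the proof.
\end{proof}

\end{document}
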